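# Error Bounds for Partially-shared Imaging Regression: A Correction and a Short Proof by Factor Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially-shared imaging regression (PAIR) estimates the imaging coefficients of several data sources through a penalized matrix factorization. The main theorem of Sui, Xu, Li, Bai and Qu asserts a squared error of order $1/n$. We show that this theorem is false as stated: in a two-source example that meets all its hypotheses, the error is of order $n^{-1/2}$. We then give a short proof of a corrected theorem, for the same estimator and tuning, with explicit numerical constants. The correction adds one feasibility condition and enlarges the sparsity parameter by at most the number of components. Examples show that neither change can be omitted. The proof compares the estimator with a single, suitably aligned factorization of the truth.

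## 1 Introduction

Imaging studies often involve several groups of subjects whose regression coefficients are related but unequal. Sui et al. (2025) model these coefficients as combinations of $R$ common spatial components. Their PAIR estimator places a Total Variation (TV) penalty on the components (Wang and Zhu, 2017) and a Selective Integration Penalty (SIP) on the weights (Xu and Qu, 2025). Their Theorem 1 bounds the error of every global minimizer.

This paper seeks the simplest route to that bound. The statement cannot be proved at its original strength, because it has a counterexample. We therefore prove a corrected statement and show why each change is needed.

The difficulty is that the penalties act on the factors, while the data determine only their product. The original argument compares the estimated factors with one fixed pair of true factors, and must then solve two coupled inequalities containing interaction terms. We instead choose the factorization of the truth after seeing the estimate. One optimality inequality then suffices, with no interaction terms, dual norms or union bounds.

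Several earlier ideas enter the proof. The optimality inequality is standard in penalized regression (Bühlmann and van de Geer, 2011). Fornasier et al. (2018) and Maly (2021) apply it to penalized factorizations with a fixed factorization of the truth as competitor, and our Theorem 1(ii) follows that pattern. Aligning factors before comparing them is common in low-rank estimation (Tong et al., 2021). Our alignment lemma is a weighted form of a classical principal-angle calculation (Davis and Kahan, 1970; Yu et al., 2015, proof of Theorem 2). The noise bound uses Gaussian linearization, as in Hsu et al. (2012). The two elementary penalty estimates are, up to a constant, those used by Sui et al. (2025), who take the TV estimate from Hütter and Rigollet (2016). Everything we need is proved below. We know of no other proof or correction of the PAIR bound.

Section 2 records the original claim, and Section 3 describes the method. Section 4 states the corrected bound and the two counterexamples. Proofs are in the Appendix.

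## 2 Model and Problem Description

We write each $p\times q$ image as a row vector of length $pq$, and $j\sim k$ for an unordered pair of horizontally or vertically adjacent pixels. There are $T\ge2$ sources with $n$ observations each:
$$Y_{ti}=\langle X_{ti},C_t^*\rangle+\varepsilon_{ti},\qquad C^*=W^*B^*.$$
Here $C_t^*$ is row $t$ of $C^*$, and $(B^*,W^*)\in\mathcal B\times\mathcal W$, where
$$\mathcal B=\{B\in\mathbb R^{R\times pq}:\max_r\|B_r\|_2\le M_B,\ BB^\top\succeq m_BI\},$$
$$\mathcal W=\{W\in\mathbb R^{T\times R}:\max_{t,r}|w_{tr}|\le M_W,\ W^\top W\succeq Tm_WI\}.$$
The four constants are positive, and necessarily $m_B\le M_B^2$. The loss and penalties are
$$\ell(C)=\frac1{2nT}\sum_{t,i}(Y_{ti}-\langle X_{ti},C_t\rangle)^2,\qquad \mathrm{TV}(B)=\sum_r\sum_{j\sim k}|B_{rj}-B_{rk}|,$$
$$P_\tau(W)=\sum_r\min\Big\{1,\ \frac{T-\sum_t\min(|w_{tr}|/\tau,1)}{T-1}\Big\}\in[0,R].$$
For $\lambda,\gamma,\tau>0$, the PAIR estimator is $\widehat C=\widehat W\widehat B$, where
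$$(\widehat B,\widehat W)\in\operatorname*{argmin}_{\mathcal B\times\mathcal W}\ \{\ell(WB)+\lambda\,\mathrm{TV}(B)+\gamma P_\tau(W)\}.\tag{1}$$
We abbreviate its error and the rescaled SIP parameter by
$$A=\frac1T\|\widehat C-C^*\|_F^2,\qquad \Gamma=\frac{T\gamma}{(T-1)\tau}.$$
Let $S_r$ be the set of adjacent pairs across which $B_r^*$ jumps. Put $s_B=\sum_r|S_r|$ and $S=\bigcup_rS_r$, so that $s_B\le R|S|\le Rs_B$.

Sui et al. (2025) make two assumptions.

**Assumption 1.** All images satisfy $\|X_{ti}\|_2\le M_X$. Given the images, the errors are independent and centered, with $\mathbb E e^{u\varepsilon_{ti}}\le e^{\sigma^2u^2/2}$ for all real $u$.

**Assumption 2.** For some $\kappa>0$, every $D\in\mathbb R^{T\times pq}$ satisfies $n^{-1}\sum_{t,i}\langle X_{ti},D_t\rangle^2\ge\kappa\|D\|_F^2$.

Their Theorem 1 asserts the following for universal constants $c,c_1,c_2,c_3$. If $\delta\in(0,1)$ and
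$$\lambda\ge8cM_WM_X\sigma pq\sqrt{\frac{\log(2Rpq/\delta)}{nT}},\qquad \Gamma\ge8cM_BM_X\sigma\sqrt{\frac{\log(2TR/\delta)}n},\tag{2}$$
then, with probability at least $1-\delta$,
$$A\le\frac{c_1s_B\lambda^2}{\kappa^2m_W}+\frac{c_2R\,\Gamma^2}{\kappa^2m_B}.\tag{3}$$
With equality in (2), this becomes
$$A\le\frac{c_3M_X^2\sigma^2}{\kappa^2}\Big(\frac{s_BM_W^2p^2q^2\log(2Rpq/\delta)}{m_WnT}+\frac{RM_B^2\log(2TR/\delta)}{m_Bn}\Big).\tag{4}$$

The argument given for this claim has gaps. Its Step 3 treats $\kappa/4-8M_X^2M_B^2R/m_B$ as positive, but this quantity is always negative because $\kappa\le M_X^2$ and $m_B\le M_B^2$. It also bounds the TV dual norm of an arbitrary matrix, which is infinite unless the entries sum to zero. Two questions arise:

- (Q1) When does a bound of the form (3) hold, and how simply can it be proved?
- (Q2) Must the statement change, or only its proof?

## 3 Methodology

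### 3.1 A Single Optimality Inequality

Let $G$ have rows $G_t=n^{-1}\sum_i\varepsilon_{ti}X_{ti}$, and put $\nu=\|G\|_F/\sqrt T$. Expanding the square gives
$$\ell(C)-\ell(C^*)=\frac1{2nT}\sum_{t,i}\langle X_{ti},C_t-C_t^*\rangle^2-\frac1T\langle G,C-C^*\rangle.\tag{5}$$
Take any $(B^\circ,W^\circ)\in\mathcal B\times\mathcal W$ with $W^\circ B^\circ=C^*$. Optimality in (1), Assumption 2 and the Cauchy–Schwarz inequality give
$$\frac\kappa2A\le\nu\sqrt A+\lambda\{\mathrm{TV}(B^\circ)-\mathrm{TV}(\widehat B)\}+\gamma\{P_\tau(W^\circ)-P_\tau(\widehat W)\}.\tag{6}$$
This inequality is deterministic, so $(B^\circ,W^\circ)$ may depend on the data.

### 3.2 Factor Alignment

We obtain $B^\circ$ by rotating the rows of $\widehat B$ rigidly into the row space of $B^*$. Lemma 1 shows that both factors then lie within a multiple of $\sqrt A$ of the estimated ones. Every term on the right of (6) is therefore at most a multiple of $\sqrt A$, and dividing by $\sqrt A$ finishes the proof.

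A rigid rotation preserves the Gram matrix, so $B^\circ\in\mathcal B$ automatically. The only condition we add is one that keeps $W^\circ$ in $\mathcal W$.

## 4 Theoretical Guarantees

**Assumption 3.** If $C^*=WB$ with $B\in\mathcal B$, then $W\in\mathcal W$.

This condition involves only the truth and the constants in the constraints. An explicit sufficient condition is given in (9) below.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every global minimizer of (1) has the following properties.*

*(i) If Assumption 3 holds and $\Gamma$ satisfies (2) with $c=1/4$, then for every $\lambda>0$,*
$$A\le\frac{128\,R|S|\lambda^2}{\kappa^2m_W}+\frac{48\,R\,\Gamma^2}{\kappa^2m_B}.\tag{7}$$

*(ii) Without Assumption 3, for all $\lambda,\gamma>0$,*
$$A\le\frac{16M_X^2\sigma^2\log(2/\delta)}{\kappa^2n}+\frac4\kappa\big(\lambda M_B\sqrt{8Rs_B}+\gamma R\big).\tag{8}$$

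Part (i) answers (Q1). It is (3) with $R|S|$ in place of $s_B$, and it needs no lower bound on $\lambda$. The two counts agree when the components have a common jump set. In general, (7) gives (3) with $c_1=128R$.

To interpret Assumption 3, put $K=1+R(M_B^2/m_B-1)$. We show in the Appendix that the assumption holds whenever the true weights satisfy the constraints with a margin:
$$\sqrt K\max_t\|W_t^*\|_2\le M_W,\qquad W^{*\top}W^*\succeq KTm_WI.\tag{9}$$
If $M_B^2=m_B$, this only asks that the rows of $W^*$ have Euclidean norm at most $M_W$.

The claimed rate can also be recovered for every truth in the original class, by changing either the constraints or the tuning.

**Corollary 1.** *Under Assumptions 1 and 2 alone, each of the following holds with probability at least $1-\delta$.*

*(a) Compute (1) with $(M_W,m_W)$ replaced by $(\sqrt{KR}\,M_W,\ m_W/K)$, and let the tuning satisfy (2) with $c=1/4$. Then (3) holds with the original $m_W$, $c_1=128KR$ and $c_2=48$.*

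*(b) Keep the original constraints, and replace (2) by $\lambda M_B\sqrt{8Rs_B}+\gamma R\le M_X^2\sigma^2/(\kappa n)$. Then (4) holds with $c_3=22$, even without its first term.*

The factor $KR$ depends only on $R$ and $M_B^2/m_B$, both of which the original proof treats as constants.

We now turn to (Q2). The first example shows that Assumption 3 cannot simply be deleted.

**Theorem 2.** *Let $p=1$, $q=T=R=2$, $M_W=m_B=1$, $m_W=1/9$, $M_B^2=18$ and $0<\tau\le1$. Let $n$ be even. In each source, let half of the images be $(1,0)$ and half be $(0,1)$, so that $M_X=1$ and $\kappa=1/2$. Let the errors satisfy Assumption 1. For each $0<\lambda<1/40$ there is a truth with $s_B=2$, satisfying all constraints strictly, for which the following holds. With probability at least $1-\sqrt2\exp\{-n\lambda/(16\sigma^2)\}$, for every $\gamma>0$, every global minimizer of (1) satisfies*
$$A\ge\lambda/10.$$

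Fix $\sigma,\delta,\tau$ and any $c>0$, and take equality in (2). Then $A$ exceeds a constant multiple of $n^{-1/2}$ with probability tending to one, whereas the right sides of (3) and (4) are $O(1/n)$. The truth varies with $n$, as a non-asymptotic statement permits, but the parameter class is fixed.

Thus (3) and (4) fail even if their constants may depend on all of $p,q,R,T,\sigma,\delta,\kappa,\tau,M_X$ and the constraint constants. Together with (8), this shows that $n^{-1/2}$ is the exact worst-case order in $n$ under the original hypotheses with this tuning.

The second example shows that $R|S|$ cannot be replaced by $s_B$, even under Assumption 3.

**Theorem 3.** *Let $R\ge2$ be a power of two, $c>0$ and $\delta\in(0,1)$. There is an instance satisfying Assumptions 1–3, with equality in (2), in which every global minimizer satisfies*
$$A\ge\frac R{1024}\cdot\frac{s_B\lambda^2}{\kappa^2m_W},\qquad\text{while}\qquad \frac{R\,\Gamma^2}{m_B}\le\frac{s_B\lambda^2}{m_W}.$$

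## 5 Discussion

The corrected PAIR bound follows from one comparison, provided the truth is factorized to match the estimate. The original claim fails because a cheap factorization may be feasible for a matrix near $C^*$ but not for $C^*$ itself. The estimator then accepts a squared error of order $\lambda$ to save a penalty of order $\lambda$.

We do not claim that Assumption 3 is the weakest possible condition, and we have not treated the minimax lower bound of Sui et al. (2025). Note also that Assumption 2 forces $n\ge pq$. Separate least squares fits then have error at most $\nu^2/\kappa^2$, which by Lemma 2 is already of the order of the second term in (4). Proving a gain from sharing components would therefore require a sharper bound or a weaker design condition.

## Appendix A Proofs of Theorems

The proofs use two lemmas, which are stated and proved in Section A.1.

### Proof of Theorem 1

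By Lemma 2, with probability at least $1-\delta$ we have $\nu^2\le4M_X^2\sigma^2\log(2/\delta)/n$. We work on this event.

*Step 1: The penalties.* Suppose the rows of $B$ have at most $s$ jumps in total. For any $B'$,
$$\mathrm{TV}(B)-\mathrm{TV}(B')\le\sqrt{8s}\,\|B-B'\|_F.\tag{10}$$
Indeed, with $D=B-B'$, the left side is at most the sum of $|D_{rj}-D_{rk}|$ over the jumps of $B$. Each pixel has at most four neighbors, so $\sum_r\sum_{j\sim k}(D_{rj}-D_{rk})^2\le8\|D\|_F^2$. Cauchy–Schwarz gives (10).

The function $P_\tau$ is $\{(T-1)\tau\}^{-1}$-Lipschitz in each of its $TR$ entries. Hence
$$\gamma\{P_\tau(W)-P_\tau(W')\}\le\Gamma\sqrt{R/T}\,\|W-W'\|_F.\tag{11}$$

*Step 2: Proof of (i).* Take $(B^\circ,W^\circ)$ from Lemma 1. Membership in $\mathcal B$ depends only on the Gram matrix, so $B^\circ\in\mathcal B$. Assumption 3 then gives $W^\circ\in\mathcal W$. Since $\widehat W^\top\widehat W\succeq Tm_WI$ and $B^\circ B^{\circ\top}\succeq m_BI$, the lemma yields
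$$\|\widehat B-B^\circ\|_F^2\le\frac{2A}{m_W},\qquad\|\widehat W-W^\circ\|_F^2\le\frac{2TA}{m_B}.$$
Each row of $B^\circ$ is a combination of the rows of $B^*$, so it jumps only on $S$. By (10),
$$\mathrm{TV}(B^\circ)-\mathrm{TV}(\widehat B)\le4\sqrt{R|S|A/m_W}.\tag{12}$$
Substituting (11) and (12) into (6) gives
$$\frac\kappa2A\le\Big(\nu+4\lambda\sqrt{R|S|/m_W}+\Gamma\sqrt{2R/m_B}\Big)\sqrt A.$$
The condition on $\Gamma$ gives $\nu\le\Gamma/M_B\le\Gamma\sqrt{R/m_B}$. If $A>0$, divide by $\sqrt A$ and square. The inequalities $(a+b)^2\le2a^2+2b^2$ and $(1+\sqrt2)^2<6$ give (7).

*Step 3: Proof of (ii).* Use $(B^*,W^*)$ in (6) and discard the nonnegative penalties of the estimator. Taking $B'=0$ in (10) gives $\mathrm{TV}(B^*)\le M_B\sqrt{8Rs_B}$, and $P_\tau(W^*)\le R$. Now $\nu\sqrt A\le\kappa A/4+\nu^2/\kappa$ yields (8). ∎

### Proof that (9) implies Assumption 3, and of Corollary 1

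For $B\in\mathcal B$, the eigenvalues of $BB^\top$ are at least $m_B$ and sum to at most $RM_B^2$. They therefore lie in $[m_B,Km_B]$.

Suppose $WB=W^*B^*$ with $B\in\mathcal B$. Since $W^*$ and $B$ have rank $R$, there is a square matrix $Q$ with $B^*=QB$ and $W=W^*Q$. The identity $QBB^\top Q^\top=B^*B^{*\top}$ places the singular values of $Q$ in $[K^{-1/2},K^{1/2}]$. Consequently
$$\|W_t\|_2\le\sqrt K\|W_t^*\|_2,\qquad\lambda_{\min}(W^\top W)\ge\lambda_{\min}(W^{*\top}W^*)/K.$$
Thus (9) implies $W\in\mathcal W$.

Every $W^*\in\mathcal W$ has $\|W^*_t\|_2\le\sqrt R\,M_W$, so it satisfies (9) for the constants in (a). Part (a) now follows from (7) and $|S|\le s_B$.

In (b), the bound (8) is at most $22M_X^2\sigma^2\log(2/\delta)/(\kappa^2n)$, because $4<6\log2$. This is at most the second term of (4), because $RM_B^2\ge m_B$. ∎

### Proof of Theorem 2

*Step 0: Construction.* Put $h=\sqrt{\lambda/10}<1/20$ and
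$$\bar W=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\bar B=\begin{pmatrix}3&-3\\1&1\end{pmatrix},\qquad\bar C=\bar W\bar B=\begin{pmatrix}4&-2\\2&-4\end{pmatrix}.$$
The pair $(\bar B,\bar W)$ is feasible, with $\mathrm{TV}(\bar B)=6$ and $P_\tau(\bar W)=0$. The singular values of $\bar C$ are $6$ and $2$. Let the truth be
$$B^*=\tfrac{21}5I,\qquad W^*=\tfrac5{21}(1+h)\bar C,\qquad C^*=(1+h)\bar C.$$
Then $s_B=2$. All constraints hold strictly, since
$$1<(21/5)^2<18,\qquad \tfrac{20}{21}(1+h)<1,\qquad \tfrac12\lambda_{\min}(W^{*\top}W^*)>\tfrac{50}{441}>\tfrac19.$$

*Step 1: An accurate estimate has large TV.* Suppose $A<h^2$, that is, $\|\widehat C-C^*\|_F<\sqrt2h$. Let $z$ be a column of $\widehat B^{-1}$, and put $x=z_1-z_2$ and $y=z_1+z_2$. A row of $\widehat B$ has inner product $1$ with $z$, so
$$x^2+y^2=2\|z\|_2^2\ge2/M_B^2=1/9.$$
Since $\bar Cz=(3x+y,\,3x-y)^\top$, we have
$$N:=\|\bar Cz\|_\infty=3|x|+|y|\ge\sqrt2\|z\|_2.$$
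The vector $\widehat Cz$ is a column of $\widehat W$, so
$$1\ge\|\widehat Cz\|_\infty>(1+h)N-\sqrt2h\|z\|_2\ge N.$$
Thus $(3|x|+|y|)^2<1\le9(x^2+y^2)$, which gives $|y|>3|x|/4$. Combined with $N<1$, this yields $|x|<4/15$.

Let $e=(1,-1)$. The entries of $e\widehat B^{-1}$ are the values of $x$ for the two columns, and $\|\widehat Be^\top\|_1=\mathrm{TV}(\widehat B)$. Hence
$$2=(e\widehat B^{-1})(\widehat Be^\top)\le\tfrac4{15}\mathrm{TV}(\widehat B),\qquad\text{so}\qquad\mathrm{TV}(\widehat B)\ge\tfrac{15}2.$$

*Step 2: A minimizer has small TV.* For this design, (5) shows that $\ell(C)$ equals $\frac18\|C-C^*-2G\|_F^2$ plus a term free of $C$. Comparing the minimizer with $(\bar B,\bar W)$ gives
$$\lambda\,\mathrm{TV}(\widehat B)\le6\lambda+\tfrac18\|h\bar C+2G\|_F^2\le6\lambda+10h^2+2\nu^2=7\lambda+2\nu^2.$$
By Step 1, $A<h^2$ therefore forces $\nu^2\ge\lambda/4$. By Lemma 2, this has probability at most $\sqrt2\exp\{-n\lambda/(16\sigma^2)\}$. ∎

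### Proof of Theorem 3

*Step 0: Construction.* Take $T=R$, $p=1$, $n=q=2R(R+1)+1$, $M_B=m_B=M_W=1$ and $m_W=1/R$. Then $\mathcal B$ consists of the matrices with orthonormal rows.

Let $X_{ti}$ be $\sqrt q$ times the $i$th coordinate vector, and let $\varepsilon_{ti}=0$. Assumptions 1 and 2 hold with $M_X=\sqrt q$, $\kappa=1$ and any $\sigma>0$, and $\ell(C)=\|C-C^*\|_F^2/(2R)$.

Set $\lambda=1/(2R^3)$ and $\gamma=\lambda^2$. Choose $\sigma$, and then $\tau$, to give equality in (2). Since $q\ge R$, we have $\Gamma\le\lambda\sqrt R/q$, so $R\Gamma^2\le\lambda^2$.

Let $H$ be an orthogonal $R\times R$ matrix with entries $\pm R^{-1/2}$, such as a normalized Sylvester–Hadamard matrix. For $v\in[0,1]$, let $F(v)\in\mathcal B$ have zero odd-numbered columns, and let its even-numbered columns form
$$\big[\sqrt{1-v^2}\,I,\ vR^{-1/2}H,\ \dots,\ vR^{-1/2}H\big],$$
with $R$ copies of $H$. Put $u=\lambda R^2=1/(2R)$, $W^*=H$ and $B^*=H^\top F(u)$, so that $C^*=F(u)$.

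The matrix $B^*$ has $2R^2$ nonzero entries, each lying between two zeros. Hence $|S|\le s_B=4R^2$ and $s_B\lambda^2/m_W=4R^3\lambda^2\ge R\Gamma^2$. If $WB=C^*$ with $B\in\mathcal B$, then $WW^\top=I$, so $W\in\mathcal W$. This verifies Assumption 3.

*Step 1: Every feasible factorization of the truth has large TV.* Each row of such a $B$ equals $aF(u)$ for a unit vector $a$. With $\mu=\|a\|_\infty\le1$, we have $\|a\|_1\ge1/\mu$. Also $a=(aH)H^\top$ gives $\|aH\|_1\ge\sqrt R\,\mu$. The TV of that row is therefore
$$2\big\{\sqrt{1-u^2}\,\|a\|_1+u\sqrt R\,\|aH\|_1\big\}\ge2\big\{\sqrt{1-u^2}/\mu+uR\mu\big\}\ge2(1-u^2+uR).$$
The last step uses that the middle expression decreases on $(0,1]$, because $uR\le\sqrt{1-u^2}$. In particular, the aligned factor of Lemma 1 satisfies $\mathrm{TV}(B^\circ)\ge2R(1-u^2+uR)$.

*Step 2: A minimizer has small TV.* The feasible pair $(F(0),I)$ has loss $1-\sqrt{1-u^2}\le u^2$ and TV equal to $2R$. Hence $\lambda\,\mathrm{TV}(\widehat B)\le u^2+2R\lambda+\gamma R$, and
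$$\lambda\{\mathrm{TV}(B^\circ)-\mathrm{TV}(\widehat B)\}\ge u^2(1-R^{-2}-R^{-3})\ge u^2/2.$$
By (12), the left side is at most $8\lambda R^2\sqrt A=8u\sqrt A$. Therefore
$$A\ge\frac{u^2}{256}=\frac R{1024}\cdot4R^3\lambda^2,$$
as claimed. ∎

### A.1 Technical lemmas

**Lemma 1 (Alignment).** *There is a factorization $C^*=W^\circ B^\circ$ in which $B^\circ$ has the row space of $B^*$, $B^\circ B^{\circ\top}=\widehat B\widehat B^\top$, and*
$$\max\big\{\|\widehat W(\widehat B-B^\circ)\|_F^2,\ \|(\widehat W-W^\circ)B^\circ\|_F^2\big\}\le2\|\widehat C-C^*\|_F^2.$$

*Proof.* Let the rows of $U$ and $V$ be orthonormal bases of the row spaces of $\widehat B$ and $B^*$. By a singular value decomposition, we may choose them so that $UV^\top=\operatorname{diag}(\rho_1,\dots,\rho_R)$ with $0\le\rho_r\le1$.

Write $\widehat B=LU$ with $L$ invertible, and set $B^\circ=LV$. This matrix has the required Gram matrix and row space, so $C^*=W^\circ B^\circ$ for a unique $W^\circ$.

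Fix $t$, and put $a=\widehat W_tL$ and $b=W_t^\circ L$. Then
$$\|\widehat C_t-C_t^*\|_2^2=\|aU-bV\|_2^2=\sum_r\big\{(1-\rho_r)(a_r^2+b_r^2)+\rho_r(a_r-b_r)^2\big\}.\tag{13}$$
The $t$th rows of the two matrices in the statement are $a(U-V)$ and $(a-b)V$. Their squared norms are $2\sum_r(1-\rho_r)a_r^2$ and $\sum_r(a_r-b_r)^2$. Each is at most twice (13), the second because $(a_r-b_r)^2\le2(a_r^2+b_r^2)$. Summing over $t$ completes the proof. ∎

**Lemma 2 (Noise).** *Under Assumption 1, for all $x>0$,*
$$\mathbb P(\nu^2\ge x)\le\sqrt2\exp\{-nx/(4M_X^2\sigma^2)\}.$$

*Proof.* Condition on the images and put $v=M_X^2\sigma^2/n$. Let $g$ be an independent standard Gaussian vector in $\mathbb R^{pq}$. Integrating first over $g$ gives the equality below, and integrating first over the errors gives the inequality:
$$\mathbb E\exp\Big(\frac{\|G_t\|_2^2}{4v}\Big)=\mathbb E\exp\Big(\frac{\langle g,G_t\rangle}{\sqrt{2v}}\Big)\le\mathbb E\exp\Big(\frac1n\sum_i\frac{\langle g,X_{ti}\rangle^2}{4M_X^2}\Big).$$
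Each $\langle g,X_{ti}\rangle/M_X$ is a centered Gaussian with variance at most one. By convexity, the right side is at most $\mathbb Ee^{Z^2/4}=\sqrt2$, where $Z\sim N(0,1)$. Convexity over $t$ then gives $\mathbb Ee^{\nu^2/(4v)}\le\sqrt2$, and Markov's inequality finishes the proof. ∎
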